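# One Extra Model Makes Binomial SMML Inference Quasi-Polynomial under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

Farr and Wallace showed that Strict Minimum Message Length (SMML) inference for $N$ Bernoulli trials takes $O(N^2)$ real number operations. We add one further model, given in the input together with its prior probability. The problem can then be solved in $N^{\log_2N+O(1)}$ operations. Under the Exponential Time Hypothesis, it cannot be solved exactly or to high precision in time $N^{o(\log N)}$, even if the prior on the success probability is uniform. This is the middle case of a classification of tabulated SMML problems on ordered data by how often two scaled likelihoods can cross. One crossing allows polynomial time. Two allow quasi-polynomial time and, under the same hypothesis, require it. Three give NP-hardness.

## 1. INTRODUCTION

Our subject is the boundary between the easy and hard cases of an information-theoretic method of inference.

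SMML inference, due to Wallace and Boulton [1], assigns a model to every possible observation. An observation is transmitted by naming its model and then using that model's code. The assignment is chosen to make the expected length of this message as small as possible.

Farr and Wallace [2] proved that finding the assignment is NP-hard in general. They also gave a polynomial time algorithm for the binomial family, and for any problem whose optimal partitions consist of intervals with easily computed costs. Later work has treated one-dimensional continuous data [3] and the geometry of optimal partitions [4, 5]. We know of no published result showing how far a problem can depart from the binomial case and remain polynomial.

Consider the smallest departure. We observe the number of successes in $N$ trials. Besides the binomial models, we entertain one rival hypothesis, under which this number has some specified distribution. We show that this problem can be solved in time $N^{O(\log N)}$, and that the order of the exponent is optimal for exact or high-precision solution. The lower bound assumes the Exponential Time Hypothesis (ETH) [6], which implies that 3-SAT on $v$ variables has no $2^{o(v)}$ time algorithm. It holds with the uniform prior on the success probability, the case tabulated in [2]. Only $N$, the rival distribution and its prior probability vary.

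The construction rests on a balance. Farr and Wallace's heuristic suggests that parts near the middle of the data space should have $\sqrt{3N}$ points. We choose the rival so that such parts are only just worth forming. They then behave like rigid rods that can slide, with the rival explaining the points between them. Small changes to the rival assign prescribed costs and probabilities to the positions of the rods. The rods interact because the cost of naming the rival depends on the total probability they leave uncovered.

We also place this result in a classification by the number of times two scaled likelihoods can cross. One crossing is covered by [2]. Our hard binomial instances have two crossings, and we give a matching algorithm for all tabulated problems with two. Three crossings make the problem NP-hard.

Several ideas come from elsewhere. Chan and Grant [7] showed that covering points by regions under curves is polynomial when the curves cross at most twice, and hard for cubics. We borrow their gadget for three crossings. With two crossings, SMML turns out to differ from covering. Our algorithm uses Gusfield's bound for parametric shortest paths [8], in the way Nikolova *et al.* [9] used it for stochastic routing. The auxiliary reduction in Section 4 adapts the three-copy recursion of Carstensen [10] and Mulmuley and Shah [11], and the convex link costs of Gajjar and Radhakrishnan [12].

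Section 2 fixes notation and Section 3 gives the algorithms. Sections 4 and 5 prove the quasi-polynomial lower bound, and Section 6 treats three crossings.

## 2. SMML INFERENCE AND CROSSINGS

We follow the notation of [2], but use natural logarithms. Integer intervals are written $a..b$.

The data space $\mathcal X$ is an ordered set of $n$ points. A prior on the model space $\Theta$ and a likelihood $f(x|\theta)$ determine the marginal distribution $r$ of the data. Points with $r(x)=0$ are discarded. For a map $m:\mathcal X\to\Theta$, put $q(\theta)=r(m^{-1}(\theta))$. With $\phi(q)=-q\ln q$, the expected message length is

$$L(m)=\sum_\theta\phi(q(\theta))-\sum_x r(x)\ln f(x|m(x)).\tag{1}$$

The non-empty preimages of a minimizing map form an *SMML partition*. If a part is given a binomial model, the best success probability is its $r$-weighted mean divided by $N$ [2, equation (5)].

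A problem is *tabulated* if the input lists $r$ and the likelihoods of finitely many models, among which an optimal map can be found.

As in [2], we count real number operations in upper bounds. For bit complexity, say that an algorithm *solves the problem precisely in time $t(n)$* if, given rational input and $\epsilon>0$, it returns a map within $\epsilon$ of the minimum in time $t(n)$ times a polynomial in the input length and $\log(1/\epsilon)$. This includes algorithms that return an exact optimum.

The *crossing number* of a problem is the largest number of sign changes, ignoring zeros, in a sequence

$$\big(f(x|\theta)-c\,f(x|\theta')\big)_{x\in\mathcal X},\qquad \theta,\theta'\in\Theta,\quad c>0.$$

The binomial family has crossing number one. Normal densities with arbitrary means and variances, evaluated at $n$ points and normalized, have crossing number at most two. So do Cauchy densities. In both cases the sign is that of a quadratic in $x$.

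We need a strict form of the standard boundary rule for SMML partitions (see, e.g. [4]).

**LEMMA 1.** *If $m$ is optimal and $m(x)=\theta$, then $q(\theta)f(x|\theta)>q(\theta')f(x|\theta')$ for every $\theta'\ne\theta$.*

*Proof.* Otherwise move $x$ to $\theta'$. If the models are still encoded using $q$, the expected length does not increase. Their true distribution is now different from $q$, and encoding with it strictly decreases the length, by Gibbs' inequality. □

With one crossing, no two models can occur along $\mathcal X$ in the pattern $\theta,\theta',\theta$. The parts are therefore intervals, and the algorithm of [2] applies. With two crossings, the pattern $\theta,\theta',\theta,\theta'$ is excluded. A partition with no such pattern is called *non-crossing*.

## 3. THE CASE OF TWO CROSSINGS

A part may now be scattered, and its cost depends non-linearly on its total probability. The following known technique [8, 9] deals with this.

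**LEMMA 2.** *Let an acyclic graph have $n+1$ vertices and $e$ edges, each carrying a vector in $\mathbb R^2$. Write $(A,B)$ for the sum along a path, and suppose that always $0\le B\le1$. A path between given vertices minimizing $A+\phi(B)$ can be found in $e^{O(1)}n^{\log_2n+O(1)}$ operations. One within $\epsilon$ of the minimum can be found by $\lceil1/\epsilon\rceil$ shortest path computations.*

*Proof.* Let $P_k(i,j)$ be the convex hull of the vectors of paths from $i$ to $j$ with at most $2^k$ edges. Then $P_{k+1}(i,j)$ is the convex hull of $\bigcup_l(P_k(i,l)+P_k(l,j))$. A sum of two polygons has at most as many vertices as the two together. Each doubling therefore multiplies the largest number of vertices by at most $2(n+1)$. Compute the polygons up to $k=\lceil\log_2n\rceil$, storing a path for each vertex. The concave function $A+\phi(B)$ is minimized at a vertex.

For the second claim, $\phi(B)\le -B\ln w+w-B$ for all $w>0$. When $w\ge B$, the difference is at most $w-B$. Minimize this linear bound, plus $A$, for each $w=i/\lceil1/\epsilon\rceil$ in $(0,1]$, and keep the best path. □

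**THEOREM 3.** *A tabulated problem with $k$ models and crossing number at most two can be solved in $k\,n^{\log_2n+O(1)}$ operations. It can be solved to within $\epsilon$ in $k\,n^{O(1)}\lceil1/\epsilon\rceil$ operations.*

*Proof.* Take $\mathcal X=1..n$. Give a set $Y$ labelled by a model $\theta$ the cost $\phi(r(Y))-\sum_{x\in Y}r(x)\ln f(x|\theta)$. Let $C(i,j)$ be the least cost of a labelled non-crossing partition of $i..j$, with value zero if $i>j$. Merging parts with equal labels cannot increase the cost, since $\phi$ is subadditive. By Lemma 1, $C(1,n)$ is therefore the minimum of (1).

Suppose that the part containing $i$ has label $\theta$. Every other part lies between two consecutive members of this part, or after its last member. Form a graph on $i..(j+1)$. For $x<x'$ with $f(x|\theta)>0$, include an edge from $x$ to $x'$ with vector

$$\big(-r(x)\ln f(x|\theta)+C(x+1,x'-1),\ r(x)\big).$$

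Then $C(i,j)$ is the minimum of $A+\phi(B)$ over $\theta$ and over paths from $i$ to $j+1$. Apply Lemma 2 to the intervals in order of length. For the approximation, use tolerance $\epsilon/n$ in each call. By induction, the error in $C(i,j)$ is at most $(j-i+1)\epsilon/n$. □

Our main problem is the following.

**BINOMIAL PLUS ONE**
*Input:* $N$, the likelihood of one extra model $\theta_0$ on $0..N$, and the marginal distribution $r$.
*Output:* a map from $0..N$ to $[0,1]\cup\{\theta_0\}$ minimizing (1), where $f(x|p)=\binom Nxp^x(1-p)^{N-x}$.

For this problem no assumption on crossings is needed.

**THEOREM 4.** *BINOMIAL PLUS ONE can be solved in $N^{\log_2N+O(1)}$ operations, and to within $\epsilon$ in $N^{O(1)}\lceil1/\epsilon\rceil$ operations.*

*Proof.* Call the smallest interval containing a part its span. By Lemma 1, the binomial parts of an SMML partition have disjoint spans. Also by Lemma 1, such a part consists of those $x$ in its span for which the point $\big(x,\ln(f(x|\theta_0)/\binom Nx)\big)$ lies below some line. (A point with ordinate $-\infty$ lies below every line.) Each span thus has $O(N^2)$ candidate parts.

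For each span $i..j$ and candidate $Y$, possibly empty, make an edge from $i$ to $j+1$. Let $B$ be the probability of the rest of the span. Let $A$ be the cost of $Y$ with its best binomial model, plus $-\sum r(x)\ln f(x|\theta_0)$ over the rest of the span. Discard edges of infinite cost and apply Lemma 2 to paths from $0$ to $N+1$. □

Rounding all costs to within $\epsilon/n^{O(1)}$ shows that both problems can be solved precisely in time $n^{O(\log n)}$.

## 4. A SELECTION PROBLEM

The lower bound passes through an auxiliary problem.

**MONOTONE SELECTION**
*Input:* integers $a_t(y)$ and $b_t(y)$, for $t\in1..T$ and $y\in0..H$.
*Output:* integers $0\le y_1\le\dots\le y_T\le H$ minimizing

$$V(\mathbf y)=\sum_ta_t(y_t)-\Big(\sum_tb_t(y_t)\Big)^2.$$

**LEMMA 5.** *From a 3-SAT formula on $\nu^2$ variables, $\nu\ge3$, one can construct in time $2^{O(\nu)}$ an instance with $T=H=2^{\Theta(\nu)}$ even and entries of magnitude $2^{O(\nu^2)}$. Its minimum is $0$ if the formula is satisfiable, and at least $1$ otherwise.*

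*Proof.* We first express satisfiability using sequences of a special form. We then enforce that form by a quadratic cost, and finally make the sequences monotone.

*Regular sequences.* Entries will lie in $0..U$, with $U$ chosen below. A sequence of length one is *regular*, and its entry is its *base*. A sequence of length $3^j$ is regular if it has the form $(z,z+d_j,z)$, where $z$ is regular and the integer $d_j$ is added to every entry of the middle copy. It inherits the base $y$ and the *digits* $d_1,\dots,d_{j-1}$ of $z$, and has last digit $d_j$. Its first and last entries equal $y$. For each $I\subseteq1..j$, a fixed position holds $y+\sum_{i\in I}d_i$.

Split the variables into $\nu$ blocks of size $\nu$. Number the pairs (block, assignment to that block) from $1$ to $P=\nu2^\nu$. Give pair $a$ the code $a+\Omega a^2+\Omega^2a^3$, where $\Omega=3P^2+1$. A sum of three codes determines the first three power sums of the three numbers, and hence the numbers themselves. Let $U$ be $\nu$ times the largest code.

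Impose the following conditions on a sequence of length $3^\nu$. Each concerns a single entry.

- The entry for $I=\emptyset$ is zero.
- The entry for $I=\{j\}$ is a code for block $j$.
- For $|I|=3$, the entry is a sum of codes, one for each block in $I$, whose assignments satisfy all clauses contained in those blocks.

A regular sequence meeting these conditions exists if and only if the formula is satisfiable.

*Enforcing regularity.* Put $w_j=(100U)^{\nu-j}$ and $F_0^\beta(\lambda,z)=(\lambda-\beta z)^2$. For a sequence $z$ of length $3^j$ with thirds $z^1,z^2,z^3$, define

$$F_j^\beta(\lambda,z)=\frac13\sum_{i=1}^3F_{j-1}^{\beta_i}(\lambda,z^i)-\frac19\sum_{i=1}^2\big(\beta_i\,\mathrm{last}(z^i)-\beta_{i+1}\,\mathrm{first}(z^{i+1})\big)^2,\tag{2}$$

where $\beta_1=\beta_3=\frac32(\beta-w_j)$ and $\beta_2=3w_j$. We claim that, for $|\beta|\le w_j/3$ and all real $\lambda$,

$$F_j^\beta=\Big(\lambda-\beta y-\sum_{i\le j}w_id_i\Big)^2\ \text{ if $z$ is regular},\qquad F_j^\beta\ge w_j^2/9\ \text{ otherwise}.$$

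This is clear for $j=0$. For $j\ge1$ we have $-2w_j\le\beta_1\le-w_j$, so induction applies to each third. The subtracted term in (2) is at most $6U^2w_j^2$. If some third is irregular, the first term is at least $w_{j-1}^2/27$, which suffices.

Otherwise let third $i$ have base $y_i$, and write its value as $(\lambda-c_i)^2$. With $\bar c$ the mean of the $c_i$, the first term of (2) equals

$$(\lambda-\bar c)^2+\frac19\sum_{i<i'}(c_i-c_{i'})^2.$$

Digits have magnitude at most $U$. So if two thirds have different digits, their weighted digit sums differ by a non-zero multiple of $w_{j-1}$. Then $|c_i-c_{i'}|\ge95Uw_j$, which again suffices. If all digits agree, (2) reduces to $(\lambda-\bar c)^2+\beta_1^2(y_1-y_3)^2/9$. This is at least $w_j^2/9$ unless $y_1=y_3$. In that case $z$ is regular with $d_j=y_2-y_1$, and $\bar c=\beta y_1+\sum_{i\le j}w_id_i$. The claim follows.

Write $F_\nu^0=\lambda^2-2\lambda B(z)+A(z)$, where $B$ is linear. Its minimum over $\lambda$ is $A-B^2$, which is zero for regular $z$ and positive otherwise. Since $\beta_1<0<\beta_2$ at every level,

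$$A(z)=\sum_t\alpha_tz_t^2+\sum_{t\ge2}\kappa_t(z_t-z_{t-1})^2\qquad\text{with all }\kappa_t>0.$$

Add $1$ to $A$ for each violated condition on an entry. Multiply $B$ by $6^{\nu+1}$ and $A$ by its square, making all coefficients integers. The minimum of $A-B^2$ is now zero or a positive integer, according as the formula is satisfiable or not.

*Making the sequence monotone.* Let $T=H=4U3^\nu$. Consider paths of unit north and east steps from $(0,0)$ to $(T,H)$. Define the level of $(x,y)$ to be $(y-x)/2$. Divide the first $T$ steps into $3^\nu$ stages. Each stage has $U$ rising rounds followed by $U$ falling rounds, and each round has two steps.

A rising round must begin northwards. In the $i$th rising round of stage $t$, a second north step costs $(2i-1)\kappa_t$, where $\kappa_1=0$. Falling rounds are the same with east in place of north. The cheapest way to change level by $d$ in stage $t$, for $|d|\le U$, costs $\kappa_td^2$.

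The level at the end of stage $t$ must lie in $0..U$, and represents $z_t$. Charge the terms of $A$ and $B$ that depend on $z_t$ alone to the last edge of the stage. Steps after the last stage are free. Give every forbidden edge an $A$-weight of size $2^{O(\nu^2)}$, large enough to force $A-B^2\ge1$.

A path is specified by the ordinates $y_1\le\dots\le y_T$ of its east steps. The weight of its north steps between $y_t$ and $y_{t+1}$ is a difference of two partial sums, one depending on each. Both total weights are therefore sums of functions of the individual $y_t$. These functions are the required tables. □

## 5. THE BINOMIAL CASE WITH ONE EXTRA MODEL

**THEOREM 6.** *Assuming ETH, BINOMIAL PLUS ONE cannot be solved precisely in time $N^{o(\log N)}$. This holds even when the crossing number is at most two and $r$ arises from a prior consisting of an atom at $\theta_0$ and a constant density on $[0,1]$.*

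The proof occupies this section.

**The instance.** Take an instance from Lemma 5, and let $W\ge1$ be an integer of size $2^{O(\nu^2)}$ bounding its entries in magnitude. For a sufficiently large integer constant $c$, put

$$K=2T,\quad M=36(KH)^{2c},\quad N=M^2/3,\quad \zeta=M^{-5/2},\quad \delta=M^{-4}/W.$$

The notation $O^*$ hides a factor bounded by a power of $KH$ that does not depend on $c$. Thus $O^*(M^{-1/2})$ is as small as we wish. Note that $M=\sqrt{3N}$ is the ideal part size of [2] at $p=1/2$.

Choose a rational $\gamma$ (about $0.446$) with

$$\ln\frac{1+\gamma}\gamma=\frac32+\frac12\ln\frac\pi6+\frac1{2M}+O(M^{-2}).\tag{3}$$

Write $x_{k,i}=N/2+kM+i$. The *zone* is $Z=x_{0,1}..x_{K,H}$. For $k\in0..K$, *joint* $k$ is $x_{k,1}..x_{k,H}$. For $k\in1..K$ and $y\in0..H$, define the *rod*

$$Y_k(y)=x_{k-1,y+1}..x_{k,y}.$$

The families of $K$ disjoint $M$-point intervals in $Z$ are exactly the families $Y_1(z_1),\dots,Y_K(z_K)$ with $0\le z_1\le\dots\le z_K\le H$. Each leaves $H$ points of $Z$ uncovered, all in joints.

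Put $g(x)=\gamma N^{2\,\mathrm{dist}(x,Z)}+e(x)$, where $e$ vanishes off the joints and

$$e(x_{2t,i})=\zeta+\delta\sum_{s=1}^t\big(b_s(i)-b_s(i-1)\big),\qquad e(x_{2t-1,i})=-\zeta+u_{t,i}.\tag{4}$$

The numbers $u_{t,i}\in[-\zeta,\zeta]$ will be chosen in Lemma 9. Always $|e|\le2\zeta$.

Let $G=\sum_xg(x)$ and $R=G+N+1$, so that $2^N\le G\le N^{O(N)}$. Give $\theta_0$ the likelihood $g/G$ and the prior probability $G/R$. Spread the remaining prior uniformly on $[0,1]$. Then $r=\rho/R$, where $\rho=1+g$.

The second differences of $-\ln\binom Nx$ are at least $2/N=6/M^2$, and $\ln g$ is within $O(\zeta)$ of a convex function. Hence $\ln(f(x|p)/g(x))$ is strictly concave for $0<p<1$. The models $p=0,1$ are concentrated at endpoints. So the crossing number is at most two. By Lemma 1, each binomial part of an SMML partition is an intersection of intervals, and so is an interval.

Let $E$ denote (1) computed with the masses $\rho$ in place of $r$. Then $L=\ln R+E/R$.

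**LEMMA 7.** *Every binomial part of an SMML partition lies in $Z$.*

*Proof.* Consider the excess $E-\sum_x\phi(\rho(x))$. A part $Y$ with model $\theta$ contributes

$$\sum_{x\in Y}\rho(x)\ln\frac{\rho(x)}{v(x)}\ \ge\ \sum_{x\in Y}\Big(\sqrt{\rho(x)}-\sqrt{v(x)}\Big)^2+\sum_{x\notin Y}v(x),\tag{5}$$

where $v(x)=\rho(Y)f(x|\theta)$. Here we used $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Mapping everything to $\theta_0$ gives excess at most $\sum_x(1+g)\ln(1+1/g)=O(N)$. So (5) is $O(N)$ for each part of an optimum.

Take the part containing $N-1$. The masses at $N-2$, $N-1$ and $N$ exceed $2^N$. By (5), $v/\rho$ is $1+o(1)$ at $N-1$, and is within $o(1)$ of $0$ or $1$ at each neighbour. Also $\rho(N-2)\rho(N)/\rho(N-1)^2=1+o(1)$. Therefore $v(N-2)v(N)/v(N-1)^2$ is within $o(1)$ of $0$ or $1$. For a binomial model this ratio is $(N-1)/(2N)$.

The model is thus $\theta_0$, and $v=(1+o(1))g$. Now (5) shows that the points outside this part have total $g$-mass $O(N)$. Every point outside $Z$ has $g\ge\gamma N^2$, and so belongs to this part. □

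For an interval $Y\subseteq Z$ with $\rho$-weighted mean $\mu$, define

$$J(Y)=\sum_{x\in Y}\rho(x)\big(1+\ln g(x)-\ln\rho(Y)-\ln f(x|\mu/N)\big).$$

Suppose that the binomial parts are intervals in $Z$ of total mass $S$. The part of $\theta_0$ has mass $Q=G+N+1-S$, and it contributes $Q\ln(G/Q)-\sum\rho\ln g$ to $E$. Expanding about $Q=G$ gives

$$E=\text{const}+\sum_YJ(Y)-\frac{(N+1-S)^2}{2G}+O(N^3/G^2),\tag{6}$$

where the sum is over the binomial parts. Here and below, 'const' is independent of the partition. The last two terms are exponentially small and matter only at the end.

Write $J_0$ for $J$ when $e=0$. Put $\Lambda=(1+\gamma)/\gamma$ and $\psi(t)=(t^2-1)/2-\ln t$, and note that $\psi(t)\ge(t-1)^2/2$.

**LEMMA 8.**

*(a) If an interval $Y\subseteq Z$ has $l$ points, then*
$$J_0(Y)=(1+\gamma)\big(l\psi(l/M)-l/(2M)\big)+O^*(l/M^2).$$
*Over any family of disjoint intervals in $Z$, $\sum J=\sum J_0+O^*(M^{-2})$.*

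*(b) If $Y\subseteq Z$ has $M+j$ points and its ends are within $O^*(1)$ of those of $Y_k(0)$, then*
$$J_0(Y)=J_0(Y_k(0))+(1+\gamma)(j^2-j/2)/M+O^*(M^{-2}).$$

*(c) $J_0(Y_k(y))=J_0(Y_k(0))+O^*(M^{-4})$.*

*(d) If a joint point $x$ is the $j$th point of a rod $Y$ from its nearer end, then whenever $|e|\le2\zeta$,*
$$\partial J(Y)/\partial e(x)=\Lambda-(6j-\tfrac52)/M+O^*(M^{-2}).$$

*Proof.* Let $x$ and $\mu$ be within $O^*(M)$ of $N/2$. By Stirling's formula and Taylor's theorem, for some $p$ between $x/N$ and $\mu/N$,

$$-\ln f(x|\mu/N)=\frac12\ln\frac{2\pi x(N-x)}N+\frac{(x-\mu)^2}{2Np(1-p)}+O(1/N).$$

Both $x(N-x)/N^2$ and $p(1-p)$ are $\frac14+O^*(M^{-2})$, so

$$-\ln f(x|\mu/N)=\frac12\ln\frac{\pi M^2}6+\frac{6(x-\mu)^2}{M^2}+O^*(M^{-2}).\tag{7}$$

Summing (7) over $Y$, whose variance is $(l^2-1)/12$, and using (3) gives the first claim of (a).

For the moment treat $\rho$ and $g$ as independent variables. Then $\partial J/\partial g(x)=\rho(x)/g(x)=\Lambda+O(\zeta)$. Since $\mu$ is the minimizing parameter, its variation contributes nothing to a first derivative. Hence

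$$\frac{\partial J}{\partial\rho(x)}=\ln\frac{g(x)}{\rho(Y)f(x|\mu/N)}=-\frac32-\frac1{2M}-\ln\frac{\rho(Y)}{(1+\gamma)M}+\frac{6(x-\mu)^2}{M^2}+O^*(M^{-2}).\tag{8}$$

The derivative with respect to $e(x)$ is the sum of these two derivatives, and is always $O^*(\ln M)$. Only $O^*(1)$ points are perturbed, each by at most $2\zeta$. This completes (a).

For (d), substitute $\rho(Y)=(1+\gamma)M+O^*(\zeta)$ and $|x-\mu|=(M+1)/2-j+O^*(\zeta)$ in (8).

For (b), extend an interval of $M+j$ points by an adjacent point $x$. Give $x$ the mass $(1+\gamma)\xi$, and let $\xi$ rise from $0$ to $1$. Then $|x-\mu|=(M+j+1-\xi)/2+O^*(1/M)$, so (8) equals $(2j+\frac52-4\xi)/M+O^*(M^{-2})$. Integration gives the increment $(1+\gamma)(2j+\frac12)/M+O^*(M^{-2})$. This agrees with the stated formula, and $Y$ is reached from $Y_k(0)$ by $O^*(1)$ additions and removals of endpoints.

Part (c) needs a finer calculation. On $M$-point intervals $Y$,

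$$\frac{J_0(Y)}{1+\gamma}=\text{const}-\sum_{x\in Y}\ln\binom Nx+MN\big(\phi(\mu/N)+\phi(1-\mu/N)\big).$$

Put $d_x=x+\frac12-\frac N2$, and let $d=O^*(M)$ be its mean over $Y$. Shifting $Y$ one place to the right changes this expression by exactly

$$2\sum_{x\in Y}\operatorname{artanh}\frac{2d_x}{N+1}-2M\int_{-1/2}^{1/2}\operatorname{artanh}\frac{2(d+\xi)}N\,d\xi.$$

Use $\operatorname{artanh}t=t+t^3/3+O(|t|^5)$, with $t=O^*(1/M)$. Up to errors $O^*(M^{-4})$, the linear terms give $-4Md/N^2$ and the cubic terms give $4M^3d/(3N^3)$. These cancel, because $M^2=3N$. □

**Prescribing the costs.** A monotone selection $\mathbf y$ defines the *paired partition* whose binomial parts are $Y_{2t-1}(y_t)$ and $Y_{2t}(y_t)$, for $t\in1..T$. Moving pair $t$ from $y-1$ to $y$ gains $x_{2t,y}$ and loses $x_{2t-2,y}$. By (4), the covered mass is therefore

$$S=S_0+\delta\sum_tb_t(y_t),$$

with $S_0$ independent of $\mathbf y$. Define

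$$\Phi_t(y)=J(Y_{2t-1}(y))+J(Y_{2t}(y))+\frac{(N+1-S_0)\,\delta\, b_t(y)}G-\frac{\delta^2a_t(y)}{2G}.\tag{9}$$

For paired partitions, (6) becomes

$$E=\text{const}+\sum_t\Phi_t(y_t)+\frac{\delta^2}{2G}V(\mathbf y)+O(N^3/G^2).\tag{10}$$

We now use the free numbers $u_{t,i}$ to make every $\Phi_t$ almost constant.

**LEMMA 9.** *In time polynomial in $N$, one can find rationals $u_{t,i}=O^*(M^{-3})$ such that $|\Phi_t(y)-\Phi_t(y-1)|\le G^{-2}$ for all $t\in1..T$ and $y\in1..H$.*

*Proof.* Let $\Delta(u)$ be the vector of these differences, and use the maximum norm. Both $G$ and $S_0$ are affine in $u$ with bounded coefficients. So the last two terms of (9), and their derivatives in $u$, are exponentially small.

First, $\Delta(0)=O^*(M^{-4})$. To see this, start from Lemma 8(c) and integrate Lemma 8(d) along the segment from $0$ to $e$. The terms $\pm\zeta$ on $Y_{2t}(y)$ are the negatives of those at the corresponding points of $Y_{2t-1}(y)$. Their effects cancel up to $O^*(\zeta M^{-2})$. The terms involving $\delta$ contribute $O^*(M^{-4})$.

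Next we find the Jacobian. The point $x_{2t-1,i}$ always lies in one of the two rods of pair $t$. Its depth $j$ in that rod satisfies $j-\frac12=|y-i+\frac12|$. By Lemma 8(d),

$$\frac{\partial\Delta_{t,y}}{\partial u_{t,i}}=-\frac6M\operatorname{sgn}(y-i)+O^*(M^{-2}).$$

Derivatives between different pairs are exponentially small. As $H$ is even, the $H\times H$ matrix $(\operatorname{sgn}(y-i))$ has inverse $((-1)^{y+i}\operatorname{sgn}(y-i))$. Let $\Sigma$ be the block diagonal matrix made of $T$ copies of the former.

The map $u\mapsto u+\frac M6\Sigma^{-1}\Delta(u)$ has Lipschitz constant $O^*(1/M)<\frac12$ on $\|u\|\le\zeta$. It moves the origin by $O^*(M^{-3})$, which is much less than $\zeta$. Its iterates from the origin therefore remain $O^*(M^{-3})$ and converge geometrically to a zero of $\Delta$. Since $\log G=O(N\log N)$, it suffices to perform $O(N\log N)$ iterations with $O(N\log N)$ bits of precision. □

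*Proof of Theorem 6.* Fix $u$ as in Lemma 9, and take an SMML partition. By Lemma 7, formula (6) applies. We show in three steps that the partition is paired.

Let its binomial parts have sizes $l_1,l_2,\dots$. Comparing with the rods $Y_k(0)$, by Lemma 8(a), gives

$$\sum_il_i\,\psi(l_i/M)+\frac{KM+H-\sum_il_i}{2M}\le O^*(1/M).$$

Every term on the left is non-negative. A part with $l_i\le M/2$ would contribute at least $1/8$, so there is none. It follows that each $l_i=M+O^*(1)$, and that only $O^*(1)$ points of $Z$ are uncovered. Hence there are exactly $K$ binomial parts, and the ends of the $k$th are within $O^*(1)$ of those of $Y_k(0)$.

Now apply Lemma 8(b). For non-zero integers $j$ we have $j^2-j/2\ge1/2$. The same comparison therefore forces every size to be exactly $M$. The parts are rods $Y_k(z_k)$ with $z_1\le\dots\le z_K$.

For such a family, Lemma 8(c,d) gives

$$\sum_kJ(Y_k(z_k))=\text{const}-\Lambda\sum_{x\in Z\text{ uncovered}}e(x)+O^*(\zeta/M)=\text{const}+2\Lambda\zeta\sum_t(z_{2t}-z_{2t-1})+O^*(M^{-3}).$$

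The second equality holds because exactly $H$ points are uncovered, and $z_{2t}-z_{2t-1}$ of them lie in joint $2t-1$. Since $\zeta=M^{-5/2}$ dominates the error, $z_{2t-1}=z_{2t}$ for every $t$. The partition is paired.

By (10) and Lemma 9, paired partitions satisfy

$$L=\text{const}+\frac{\delta^2}{2GR}\Big(V(\mathbf y)+O\big(N^3/(\delta^2G)\big)\Big).$$

The error inside the bracket tends to zero, because $G\ge2^N$ and $1/\delta=2^{O(\log^2N)}$. We can find the constant to sufficient accuracy by evaluating any one paired partition. A map within $\epsilon=\delta^2/(20GR)$ of the optimum therefore determines the integer $\min V$, and decides the formula.

The construction takes time polynomial in $N=2^{O(\nu)}$, and $\log(1/\epsilon)=O(N\log N)$. A precise algorithm with time $N^{o(\log N)}$ would decide 3-SAT on $\nu^2$ variables in time $2^{o(\nu^2)}$, contrary to ETH. □

**COROLLARY 10.** *Assuming ETH, tabulated SMML problems with crossing number at most two cannot be solved precisely in time $n^{o(\log n)}$.*

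*Proof.* In the instances above, the optimal binomial parts are intervals. It suffices to list $\theta_0$ and the best binomial model for each of the $O(N^2)$ intervals. This table has polynomial bit length. □

## 6. NP-HARDNESS

With a third crossing, even approximation to inverse polynomial accuracy is hard.

**THEOREM 11.** *For finite model spaces with crossing number at most three, it is NP-hard to distinguish minimum expected message length $\ln n$ from minimum expected message length at least $\ln n+(\ln2)/n$. This holds even when $r$ is uniform and each model is uniform on two or three points.*

*Proof.* Exact cover by 3-sets is NP-complete when every element lies in exactly three of the given sets [2, Section 5]. We apply the gadget of [7] to such an instance.

The data space begins with the ground set, in any order. For each triple $\{a,b,c\}$, append four new consecutive points $w,x,y,z$. Introduce the uniform distributions on

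$$\{a,w\},\quad\{b,x,y\},\quad\{c,z\},\qquad\{w,x\},\quad\{y,z\}.$$

Give the first three sets weight $1/3$ and the last two weight $2/3$. Every point then has total weight one. Assign a set $S$ of weight $\omega$ the prior probability $\omega|S|/n$. This makes $r$ uniform.

Each support has at most one point in the ground set, so a scaled difference of two likelihoods changes sign at most once there. On the appended points, each support is an interval of one or two points, so there is again at most one change. One more change can occur between the two regions. The crossing number is at most three.

If a map has finite length, each part $Y$ lies in the support $S_Y$ of its model, and

$$L=\ln n+\frac1n\sum_Y|Y|\ln\frac{|S_Y|}{|Y|}.$$

The sum is zero if every part is a whole support, and at least $\ln2$ otherwise. An exact cover of $w,x,y,z$ uses either the first three sets of their gadget or the last two. So the sum can vanish if and only if the original instance has an exact cover. □

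## 7. CONCLUSIONS

Under ETH, the polynomial time algorithm of Farr and Wallace cannot be extended to allow even one arbitrary extra model. Precise solution then takes time $N^{\Theta(\log N)}$. The same order of complexity governs the whole class of tabulated problems with two crossings, and three crossings give NP-hardness.

The extra model in our construction is artificial, its prior probability is close to one, and the differences in message length are tiny. Theorem 4 shows that any superpolynomial lower bound must depend on very small differences. We do not know whether the lower bound persists when the extra model is fixed, for example as the uniform distribution on $0..N$, or whether it holds for the Cauchy location family.
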